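# Simulating Non-Progressive Influence in Polylogarithmic Time per State Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a non-progressive model a node may activate and deactivate many times, and influence is estimated by simulating these changes. Standard exact simulators for the continuous-time model, also known as the SIS epidemic, can spend time linear in the number of nodes on each change. We give an exact simulator that generates $N$ changes in expected total time $O((n+m+N)\log^2 n)$ on every undirected network with $n$ nodes, $m$ edges and polynomially related edge rates. It yields a $(1-1/e-\varepsilon)$-approximation for influence maximization in which the number of edges is multiplied by neither the time horizon nor the budget. We then classify all finite-state pairwise interaction rules. A simple condition on the rule gives amortized time $O(\log^2 n)$ per change on every network. Every rule that violates it needs $n^{1-o(1)}$ time, assuming the online matrix-vector conjecture.

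## 1 Introduction

Influence maximization asks for $k$ seed nodes whose activation has the largest effect on a social network [1]. For apps, habits and recurrent infections, the propagation is *non-progressive*: a node that becomes active need not stay active. Kempe et al. [1] handle such processes by making one copy of the network per time step. Lou, Bhagat, Lakshmanan and Vaswani [2] proposed to avoid this cost with a continuous-time non-progressive model (CNP), which is simulated by jumping from one event to the next. They measure influence by total active time, and aim to sample each event in constant time.

Drawing an event from a list is only part of the cost. When a node changes state, a potential event appears or disappears on each of its edges. If every node changes about once per unit of time, maintaining the list up to a horizon $T$ takes about $mT$ steps, which is the size of the replicated graph. The usual alternative is to draw activation attempts and discard those that change nothing. On some networks almost all attempts are discarded.

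The first challenge is therefore *whether a simulator can pay only for the state changes that actually occur, whatever the network*. A second is whether the saving carries over to seed selection, which needs many runs from different starting states. Finally, which other propagation models, including competitive ones, can be simulated at this speed?

We make the following contributions.

- We give an exact simulator for CNP with expected total time $O((n+m+N)\log^2n)$ on undirected networks. It extends to directed networks with balanced cuts. It also allows an adaptive adversary to change states and edges during the run (Section 4).
- On these networks we maximize total active time to within $1-1/e-\varepsilon$ in expected time $\tilde O(m+k\varepsilon^{-2}(n+DT))$, where $D$ is the sum of the deactivation rates (Section 5).
- We prove a dichotomy for all finite-state pairwise rules. Competing products on undirected networks and voter models on all networks are on the easy side. CNP on general directed networks and SIRS on undirected networks are on the hard side (Section 6).
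- As a consequence, we approximate the fixation probability of an advantageous mutant in the Moran process on undirected graphs in nearly linear time (Section 6.3).

Section 2 reviews related work, Section 3 defines the models, and Section 7 concludes.

## 2 Related Work

Gillespie's method [3] keeps all currently possible events in a weighted list. Such a list supports draws and updates in constant expected time [4, 5], and the shard arrays of [2] are a simple structure for the same task. A state change still causes one update per incident edge.

Cota and Ferreira [6] avoid these updates by allowing "phantom" attempts that change nothing. St-Onge et al. [7] reduce the cost of a step to $O(\log\log n)$, and Großmann and Wolf [8] reject some attempts early. These methods work well on many networks, but none bounds the number of failed attempts per state change on all networks. For the Moran process, Chatterjee et al. [9] generate only effective steps, each in time proportional to the maximum degree. We know of no earlier exact simulator for these processes with polylogarithmic cost per change on all undirected networks.

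The closest technique comes from dynamic connectivity. Henzinger and King [10] look for an edge across a cut by sampling from its smaller side, and move the cut edges to another level if the cut is sparse. We use that idea, with levels merged by the logarithmic method of Bentley and Saxe [11], as in the dynamic expander decomposition of Bernstein et al. [12]. Our structure can be viewed as a lazy expander decomposition. It never searches for sparse cuts, and removes only those that the propagation itself exposes.

Our seed selection uses the reverse sampling of Borgs et al. [13], a doubling rule in the spirit of Tang et al. [14], and Harris's duality [15]. On a graph replicated $T$ times, reverse sampling takes $\tilde O(k\varepsilon^{-2}(n+m)T)$ time. The hard side of our dichotomy uses a standard reduction from the problem of Henzinger et al. [16].

## 3 Continuous-Time NP Models

### 3.1 Model description

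Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes, $m$ edges, and no loops or parallel edges. In CNP [2], each node is active or inactive, and there are three kinds of events:

- An active node $u$ activates an inactive out-neighbor $v$ at rate $\gamma_{+,u,v}$.
- An active node $u$ deactivates at rate $\gamma_{-,u}\ge 0$.
- An inactive node $u$ is activated by global influence at rate $\gamma_{0,u}\ge0$.

Write $\gamma(S,S')$ for the total activation rate of the edges from $S$ to $S'$. For $\beta\ge1$, the network is *$\beta$-balanced* if $\gamma(V\setminus S,S)\le\beta\,\gamma(S,V\setminus S)$ for every $S\subseteq V$. Undirected networks, where $\gamma_{+,u,v}=\gamma_{+,v,u}$, are $1$-balanced. So are all networks in which each node has equal total incoming and outgoing rates.

**Pairwise models.** More generally, each node $u$ has a state $x_u$ in a fixed finite set $Q$. A *node event* changes the state of one node, at a rate that depends on that node and its state. An *edge event* changes the state of one or both endpoints of an edge $e$, at a rate that depends on $e$ and those two states. Let $r_e(x)$ be the total rate of events on $e$. Rates can be evaluated, and outcomes drawn, in constant time.

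Suppose we are given two maps $f,g$ from $Q$ to a set of *labels*, and edge weights $w_e>0$. Call $e=(u,v)$ *discordant* if $f(x_u)\ne g(x_v)$. The model has *slack $B\ge1$* if, in every state $x$,

$$r_e(x)\le w_e\cdot\mathbf 1\{e\text{ is discordant}\}\quad\text{for all }e,\tag{1}$$

$$\sum_{e\text{ discordant}}w_e\le B\sum_e r_e(x).\tag{2}$$

For CNP, take $f$ and $g$ to be the identity and $w_{(u,v)}=\gamma_{+,u,v}$. If $S$ is the active set, the two sums in (2) are $\gamma(S,V\setminus S)+\gamma(V\setminus S,S)$ and $\gamma(S,V\setminus S)$. So CNP on a $\beta$-balanced network has slack $1+\beta$.

### 3.2 Semantics of the simulation

A simulator holds a state and a current time $t$. It accepts the following commands:

- **Set** the state of one node.
- **Insert** or **Delete** one edge.
- **Advance** to the next event or to a given deadline, whichever comes first, and report the event.

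Commands may depend on all earlier answers. The simulator is *exact* if, given the past, every Advance has the distribution prescribed by the model. If edges change, we require (1) and (2) whenever Advance is called.

As usual in exact simulation, real arithmetic, floors, logarithms and uniform random reals cost one step. We assume that the edge weights lie in a fixed range whose endpoints have ratio $n^{O(1)}$. Node rates, and their size relative to edge weights, are unrestricted. We use two known facts.

**Property 1.** Among independent exponential clocks with total rate $\Lambda$, the first rings after an exponential time of rate $\Lambda$. Independently of this time, each clock is first with probability proportional to its rate.

**Property 2** ([4, 5]). A set of positively weighted items can be maintained under insertions, deletions and weight changes, with independent draws proportional to weight, in $O(1)$ expected amortized time per operation.

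We call the structure of Property 2 a *sampler*. Balanced search trees can replace it at the cost of one more logarithmic factor.

## 4 Fast Sampling Algorithm

**Example 1.** Take two disjoint cliques of $n/2$ nodes, one active and one inactive. Let all activation and deactivation rates be $1$, with no global influence. There are $O(n)$ changes per unit of time. Updating the incident edges costs $\Theta(n)$ per change. Drawing attempts from the active nodes produces $\Theta(n^2)$ attempts per unit of time, and so does drawing them from the inactive nodes.

Two observations guide the design.

1. Within any set of edges, we may skip the endpoints that carry the most common label, since every discordant edge has another endpoint. In Example 1, applying this to each clique separately removes the waste.
2. If sampling the remaining endpoints rarely finds a discordant edge, then the current labels describe a sparse cut. We can divide the edge set along this cut and charge the failed attempts to the division.

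**Data structure.** Give each node $u$ an *out-port* labeled $f(x_u)$ and an *in-port* labeled $g(x_u)$. An edge $(u,v)$ has one *end* at the out-port of $u$ and one at the in-port of $v$. Each end carries the label of its port.

Round $w_e$ up to a power of two, $\hat w_e<2w_e$. Edges with equal $\hat w_e$ form a *class*, and there are $O(\log n)$ classes. Put

$$L=\lceil2\log_2n\rceil+1,\qquad \phi=\frac1{16L^2}.$$

Each class is partitioned into edge sets called *pieces*, and each piece has a level in $\{0,\dots,L-1\}$. We maintain the invariant that two pieces of the same class and level share no port.

In a piece $P$, choose a label carried by the largest number of ends. Ends with any other label are *minority ends*. Let $\mu(P)$ be their number, $b(P)$ the number of discordant edges, and $\hat w_P$ the common rounded weight. The piece is *thin* if $b(P)<\phi\mu(P)$, and *thick* otherwise. We maintain $\mu(P)$ but not $b(P)$.

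We store the following.

- For each piece and each of its ports, a *record* holding an array of the ends at that port. Each end knows its position, and each node lists its records.
- For each piece and label, a list and a sampler of the records with that label, weighted by array length, together with their total weight.
- A *main sampler*. It contains each piece with weight $\hat w_P\mu(P)$, and each node with the current total rate of its node events.

Empty records, empty pieces and items of weight zero are omitted from these structures. Since there are $O(1)$ labels, we can draw a uniform minority end in $O(1)$ time. We can also list all minority ends, and so compute $b(P)$, in $O(\mu(P))$ time.

**Updates.** When a node changes state, we move each of its records to the correct label and update the piece's most common label and weight. By the invariant, a node has $O(L\log n)$ records, so this takes $O(\log^2n)$ time. Deleting an edge takes $O(1)$ time. Two procedures reorganize the pieces of a class.

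*Place$(X)$* adds a nonempty edge set $X$. Let $m_i$ be the number of edges at level $i$. Find the least $j$ with

$$M:=|X|+m_0+\dots+m_j\le2^j.$$

Such a $j$ exists because $2^{L-1}\ge n^2$. Merge $X$ and all pieces at levels $0,\dots,j$ into one piece at level $j$. This is a *rebuild of size $M$*. It takes $O(M)$ time, including the search for $j$, since $M>2^{j-1}$. Initial and inserted edges enter through Place, one at a time.

*Split$(P)$* is applied to a thin piece. For each minority label, the edges whose two ends both carry that label *move* to a new piece at the same level. The discordant edges are *ejected*, and all other edges stay in $P$. Only edges with a minority end are touched, so this takes $O(\mu(P))$ time. The ejected edges, if any, are then passed to Place.

Both procedures preserve the invariant.

**Sampling.** Algorithm 1 implements Advance. Step 4 looks for thin pieces at constant expected cost.

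> **Algorithm 1: Advance with deadline $t_{\rm end}$**
>
> 1. Let $\Lambda$ be the total weight of the main sampler. Draw $\tau$ exponentially with rate $\Lambda$, taking $\tau=\infty$ if $\Lambda=0$. If $t+\tau>t_{\rm end}$, set $t\leftarrow t_{\rm end}$ and return.
> 2. Set $t\leftarrow t+\tau$ and draw an item from the main sampler. If it is a node, execute one of its node events, chosen in proportion to rate, and return.
> 3. Otherwise the item is a piece $P$. Draw a uniform minority end and *propose* its edge $e$. Record the number $\nu\in\{1,2\}$ of minority ends of $e$.
> 4. With probability $1/\mu(P)$, compute $b(P)$, and call Split$(P)$ if $P$ is thin.
> 5. With probability $r_e(x)/(\nu\hat w_e)$, execute an event on $e$, chosen in proportion to rate, and return. Otherwise go to Step 1.

**Running time.** The following deterministic lemma, proved in the appendix, limits the total reorganization however the labels change.

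**Lemma 1.** *Suppose $I$ edges have been supplied so far, initially or by Insert. Then the rebuild sizes sum to at most $4LI$, and the values of $\mu(P)$ at all splits sum to at most $16L^2I$.*

**Theorem 1.** *For every pairwise model with slack $B$, the simulator is exact. It executes an adaptively chosen sequence of $N$ commands in expected total time*

$$O\big((n+m+B\,\mathrm E[N])\log^2n\big),$$

*including initialization.*

*Proof.* We first prove exactness. During Advance, the node states and the arrangement of pieces together form a finite continuous-time Markov chain. By Property 1, node events occur at their prescribed rates. An edge with $r_e(x)>0$ is discordant by (1), so it has $\nu\ge1$ minority ends. It is proposed at rate $\nu\hat w_e$, and hence executes an event at rate $r_e(x)$. Step 4 changes no node state.

Thus the rate from $x$ to any $x'\ne x$ is the model's rate, whatever the arrangement of pieces. In other words, on functions of $x$ alone, the generator of the enlarged chain acts as the generator of the model. The node states therefore have the correct law from every initial arrangement, and so also given any past.

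We next count iterations. At most $N$ of them end in Step 1 or 2. Each of the others proposes an edge from a thick or a thin piece.

*Thick pieces.* By (2), these proposals occur at total rate

$$\sum_{P\text{ thick}}\hat w_P\,\mu(P)\le\frac1\phi\sum_{e\text{ discordant}}\hat w_e\le\frac{2B}\phi\sum_er_e(x).$$

So, given the past, an iteration is at most $2B/\phi$ times as likely to make such a proposal as to execute an edge event. At most $N$ edge events are executed. Summing over iterations gives at most $32BL^2\,\mathrm E[N]$ such proposals in expectation.

*Thin pieces.* Give an iteration the score $\mu(P)$ if it splits $P$, and $0$ otherwise. A proposal from a thin piece causes a split with probability $1/\mu(P)$, so its conditional expected score is exactly $1$. All other iterations score $0$. The expected number of these proposals therefore equals the expected total score. By Lemma 1, this is at most $16L^2(m+\mathrm E[N])$.

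Apart from rebuilds and state changes, an iteration takes $O(1)$ expected time, because Step 4 spends $O(\mu(P))$ time with probability $1/\mu(P)$. Rebuilds take $O(L(m+N))$ time in total by Lemma 1. Each command changes at most two node states, at cost $O(\log^2n)$. Adding these costs proves the bound. ∎

The algorithm does not need to know $B$. If the edge weights have an arbitrary ratio $W$, there are $O(1+\log W)$ classes, and a state change costs an additional $O(\log n\log W)$.

**Corollary 1.** *Let $D=\sum_u\gamma_{-,u}$. On a $\beta$-balanced network, a CNP run up to time $T$ can be generated exactly in expected time $O((m+\beta(n+DT))\log^2n)$, however large the activation rates are.*

*Proof.* There are at most $DT$ deactivations in expectation, and activations outnumber deactivations by at most $n$. ∎

## 5 Influence Maximization

### 5.1 Objective function

Following [2], the spread $\sigma(A)$ of a seed set $A$ is the expected total time that nodes are active during $[0,T]$. We seek a set of $k$ seeds, $1\le k\le n$, that maximizes $\sigma$. Write

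$$p(A)=\frac{\sigma(A)}{nT},\qquad p^*=\max_{|A|=k}p(A).$$

A possible world consists of independent Poisson schedules for each edge's activation attempts, each node's deactivations, and each node's global activations. Fix a node $v$ and a time $t$, and read these schedules backwards from $t$. Starting from $R_0=\{v\}$, maintain a set $R_s$ as follows.

- At an attempt on an edge $(u,u')$ with $u'\in R_s$, add $u$.
- At a deactivation of $u\in R_s$, remove $u$.
- At a global activation of $u\in R_s$, declare the process *captured* and freeze the set.

Until capture, $v$ is active at time $t$ exactly when some node of $R_s$ is active at time $t-s$. This follows by induction over the finitely many scheduled events. After capture, $v$ is active at time $t$ whatever the seeds are.

A *sample* is the outcome at $s=t$, with $v$ uniform in $V$ and $t$ uniform in $[0,T]$. A set $A$ *covers* the sample if it is captured or $A\cap R_t\neq\emptyset$. By the previous paragraph, this has probability $p(A)$.

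**Lemma 2.** *On a $\beta$-balanced network, independent samples can be generated by one simulator with slack $1+\beta$, using at most $3(n+DT)p^*$ commands per sample in expectation.*

*Proof.* Poisson schedules are invariant under time reversal. So, until capture, $R_s$ is CNP on the reversed network without global influence, and its dynamics do not depend on $t$. The reversed network is also $\beta$-balanced. To include capture, give an active node $u$ the event rate $\gamma_{-,u}+\gamma_{0,u}$, and flip a suitably biased coin to decide the type of each such event.

Let $Z$ be the number of removals plus $|R_t|$. There are $Z-1$ additions, so $Z\ge1$. Starting the sample, running it and resetting the state to all-inactive take at most $2Z+1\le3Z$ commands.

If $u\in R_t$, then $\{u\}$ covers the sample. Hence

$$\frac1T\int_0^T\Pr[u\in R_s]\,ds=\Pr[u\in R_t]\le p(\{u\})\le p^*.$$

It follows that $\mathrm E|R_t|\le np^*$, and that $u$ is removed at most $\gamma_{-,u}Tp^*$ times in expectation. Thus $\mathrm E[Z]\le(n+DT)p^*$. ∎

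### 5.2 Seed selection

Let $0<\varepsilon<1$ and $h=\lceil96\varepsilon^{-2}((k+1)\ln n+2)\rceil$. In rounds with $\theta=1,2,4,\dots$, draw $\theta$ fresh samples and choose $k$ seeds greedily to cover them. Return the first greedy set that covers at least $h$ samples. All rounds share one simulator, so its cost in terms of $m$ is paid once.

**Theorem 2.** *On a $\beta$-balanced network, this algorithm returns a $(1-1/e-\varepsilon)$-approximate seed set with probability at least $1-1/n$. Its expected running time is*

$$O\big(m\log^2n+\beta k\varepsilon^{-2}(n+DT)\log^3n\big).$$

*Proof.* Greedy covers at least $1-1/e$ times as many samples as any $k$-set [17]. With nodes bucketed by marginal coverage, it takes time linear in the total size of the samples.

For a binomial variable $Y$, we use the Chernoff bounds

$$\Pr[Y\ge h]\le(e\,\mathrm E[Y]/h)^h,\qquad \Pr\big[|Y-\mathrm E[Y]|\ge\delta M\big]\le2e^{-\delta^2M/3},$$

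where the second holds for $\mathrm E[Y]\le M$ and $0<\delta\le1$. There are at most $n^k$ seed sets.

Consider first the rounds with $\theta p^*\le h/8$. The probability that some $k$-set covers $h$ samples in one of them is at most $2n^k(e/8)^h\le2e^{-2}/n$.

Now consider the rounds with $\theta p^*>h/8$. The probability that, in one of them, the coverage of some $k$-set differs from its mean by at least $\varepsilon\theta p^*/2$ is at most

$$\sum_\theta2n^ke^{-\varepsilon^2\theta p^*/12}\le4n^ke^{-\varepsilon^2h/96}\le4e^{-2}/n.$$

The two failure probabilities sum to less than $1/n$. If neither failure occurs, the algorithm stops in a round of the second kind, and its output satisfies

$$p(A)\ge(1-1/e)(1-\varepsilon/2)p^*-\varepsilon p^*/2\ge(1-1/e-\varepsilon)p^*.$$

It remains to bound the time. In a round with $\theta p^*\ge4h$, an optimal set covers at least $2h$ samples with probability at least $3/4$, and then the algorithm stops. The rounds are independent and double in size, so the expected number of samples is $O(h/p^*)$. The samples of a round are independent of whether that round is reached. By Lemma 2, the expected number of commands is therefore $O(h(n+DT))$. Theorem 1 completes the proof. ∎

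For an undirected network with deactivation rates at most $1$ and $T\ge1$, the time is $\tilde O(m+k\varepsilon^{-2}nT)$. Reverse sampling with replication takes $\tilde O(k\varepsilon^{-2}(n+m)T)$.

## 6 Comparison Across Models

### 6.1 A dichotomy for pairwise rules

A *rule* assigns to each ordered pair $(a,b)\in Q^2$ its rates of transition to other pairs. Let $\rho(a,b)$ be their sum. The rule is fixed. The input consists of a directed network, positive edge multipliers $c_e$, and node rates. An edge applies the rule with all rates multiplied by $c_e$. An undirected model is described by a symmetric rule with one arbitrarily oriented edge per link.

Call $(a,b)$ *idle* if $\rho(a,b)=0$. Call the rule *rectangular* if, whenever $(a,b')$, $(a',b')$ and $(a',b)$ are idle, so is $(a,b)$.

| Model | Network | Idle pairs | Rectangular |
|---|---|---|---|
| CNP (SIS) | undirected | equal states | yes |
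| Competing products, no direct conversion | undirected | both active or both inactive | yes |
| Voter and Moran models | directed | equal states | yes |
| CNP (SIS) | directed | all except (active, inactive) | no |
| SIRS | undirected | all except (I, S) and (S, I) | no |

The online matrix-vector (OMv) conjecture concerns multiplying a $d\times d$ Boolean matrix $M$ by $d$ vectors that arrive one at a time. It states that, for every $\delta>0$, no algorithm does this in total time $O(d^{3-\delta})$ with error probability at most $1/3$. Henzinger et al. [16] show that it implies the same bound for computing the Boolean values $y^\top Mz$ of $d$ pairs $(y,z)$ that arrive one at a time.

**Theorem 3.** *Fix a rule.*

1. *If it is rectangular, it has an exact simulator that executes $N$ commands in expected time $O((n+m+N)\log^2n)$ on every network.*
2. *Otherwise, assuming the OMv conjecture, it has no exact simulator with expected time $O((n+m+N)\,n^{1-\delta})$ for any $\delta>0$, even on unweighted networks with fixed edges.*

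Gillespie's method takes $O(n)$ time per command, so the exponent in part 2 is tight.

*Proof.* For part 1, form the bipartite graph of idle pairs on two copies of $Q$. By rectangularity, the endpoints of any path of length three are adjacent. A shortest path between opposite sides therefore has length one. Let $f(a)$ be the component of the left copy of $a$, and $g(b)$ that of the right copy of $b$. Then $(a,b)$ is idle exactly when $f(a)=g(b)$.

If every pair is idle, the edges can be ignored. Otherwise let $\rho_{\max}$ and $\rho_{\min}$ be the largest and smallest positive values of $\rho$. With $w_e=c_e\rho_{\max}$, conditions (1) and (2) hold for the constant $B=\rho_{\max}/\rho_{\min}$. Theorem 1 applies.

For part 2, choose states such that $(a,b')$, $(a',b')$ and $(a',b)$ are idle but $(a,b)$ is not. Given $M$, create $d$ left nodes and $d$ right nodes, with an edge $(i,j)$ whenever $M_{ij}=1$. Set all node rates to zero.

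On receiving $(y,z)$, set left node $i$ to $a$ if $y_i=1$ and to $a'$ otherwise. Set right node $j$ to $b$ if $z_j=1$ and to $b'$ otherwise. Some edge has positive rate exactly when $y^\top Mz=1$. One Advance of duration $\ln(10d)/\rho(a,b)$ therefore determines this value with error probability at most $1/(10d)$.

All $d$ pairs together need $O(d^2)$ commands, and $m\le d^2$. The supposed simulator would take $O(d^{3-\delta})$ expected time. Aborting it at ten times this bound gives total error probability at most $1/5$, contradicting the conjecture. ∎

### 6.2 Directed networks

The reduction above changes states during the simulation. For directed CNP there is a barrier even for one undisturbed run with uniform rates.

**Theorem 4.** *Consider CNP on directed acyclic graphs, started with all nodes inactive, with all activation and deactivation rates equal to $1$ and a common global rate. Suppose that $N$ Advance commands can be executed exactly in expected time $O((n+m+\mathrm E[N])\,c(n))$, where $c(n)\ge1$. Then two $d\times d$ Boolean matrices can be multiplied in expected time $O(d^2c(3d)\log^2d)$, with error probability $o(1)$.*

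Thus a polylogarithmic $c(n)$ would give Boolean matrix multiplication in time $\tilde O(d^2)$.

*Proof.* Build three layers of $d$ nodes. The first matrix gives the edges from layer 1 to layer 2, and the second gives those from layer 2 to layer 3. Let the global rate be $d^{-3}$.

An *episode* is a maximal period during which some node is active. Simulate $\lceil36d\ln d\rceil$ episodes. Output $1$ in position $(i,l)$ if node $l$ of layer 3 becomes active in an episode begun by node $i$ of layer 1.

Without further global activations, the layers empty in order. From any state this takes expected time at most $3H_d$, where $H_d$ is the harmonic number. The probability that a global activation intervenes is at most $3d\cdot d^{-3}\cdot3H_d=O(d^{-2}\log d)$. So with probability $1-o(1)$, no simulated episode contains a second global activation, and every $1$ in the output is correct.

Conversely, suppose there is a path $i\to j\to l$. An episode begins at $i$ with probability $1/(3d)$. With probability $1/2$, node $i$ then attempts to activate $j$ before deactivating, and $j$ is active after this attempt. With probability $1/2$ again, $j$ then attempts to activate $l$ before deactivating. Episodes are independent, so the entry is missed with probability at most $(1-1/(12d))^{36d\ln d}\le d^{-3}$. A union bound covers all $d^2$ entries.

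Finally, restart the bound $3H_d$ after each global activation. For large $d$, this shows that an episode lasts at most $6H_d$ in expectation. Deactivations occur at rate at most $3d$ and make up half of the episode's events. Hence $\mathrm E[N]=O(d^2\log^2d)$. ∎

### 6.3 Competitive setting

Lou et al. [2] suggest studying competition with adversarial parties. Suppose a fixed number of products spread on an undirected network, each activating only inactive nodes. Suppose also that their rates on any one edge differ by at most a constant factor. Label each node as active or inactive, and let $w_e$ be the largest of these rates on $e$. The slack is then constant, so Theorem 1 applies. This remains true when competitors reseed adaptively, since each intervention is a Set command.

Our last application is to competition by direct replacement. Let $G$ be a connected undirected graph with degrees $d_u$ and maximum degree $\Delta$, and fix $\lambda>1$. In the *Moran process*, a mutant $u$ converts each resident neighbor at rate $\lambda/d_u$, and a resident $u$ converts each mutant neighbor at rate $1/d_u$. The *fixation probability* $F$ is the probability that one uniformly placed mutant takes over.

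The fastest approximation scheme we know of is due to Goldberg, Lapinskas and Richerby [18]. It takes time $O(m+\Delta^2\bar d\,\varepsilon^{-2}\log(\bar d/\varepsilon))$, where $\bar d$ is the average degree. We combine our simulator with their early stopping argument and the potential of Díaz et al. [19].

**Theorem 5.** *For $0<\varepsilon<1$, the fixation probability can be estimated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in expected time $O((m+\Delta\varepsilon^{-2}\log(4/\varepsilon))\log^2n)$.*

*Proof.* For the mutant set $S$, let $\Psi=\sum_{u\in S}1/d_u$. Consider an edge with $u\in S$ and $v\notin S$. It contributes $(\lambda-1)/(d_ud_v)$ to the drift of $\Psi$, and at most $(\lambda+1)\Delta/(d_ud_v)$ to the event rate. So each event increases $\Psi$ by $\Omega(1/\Delta)$ in conditional expectation.

The same edge contributes to the drift of $\lambda^{-\Psi}$ the amount

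$$\lambda^{-\Psi}\Big[\frac\lambda{d_u}(\lambda^{-1/d_v}-1)+\frac1{d_v}(\lambda^{1/d_u}-1)\Big]\le\lambda^{-\Psi}\,\frac{(1-\lambda)+(\lambda-1)}{d_ud_v}=0,$$

by convexity. Thus $\lambda^{-\Psi}$ is a supermartingale, and extinction from $S$ has probability at most $\lambda^{-\Psi}$.

Put $z=\log_\lambda(4/\varepsilon)$. Stop a run with failure if $S=\emptyset$, and with success if $S=V$ or $\Psi\ge z$. The success probability $q$ satisfies $(1-\varepsilon/4)q\le F\le q$.

A run starts with $\Psi\ge1/\Delta$ and ends with $\mathrm E[\Psi]\le(z+1)q$. By optional stopping, one plus its expected number of events is $O(\Delta(z+1)q)$. The same bound holds for its commands, including those that reset the state.

Repeat until there are $s=\lceil C\varepsilon^{-2}\rceil$ successes, for a sufficiently large constant $C$. The number $Y$ of runs has mean $s/q$ and variance at most $s/q^2$. By Chebyshev's inequality, $s/Y$ lies in $(1\pm\varepsilon/4)q$, and hence in $(1\pm\varepsilon)F$, with probability at least $3/4$. By Wald's identity, the expected number of commands is $O(s\Delta(z+1))$. The rule is rectangular, so Theorem 1 applies with constant slack. ∎

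## 7 Conclusions

On undirected networks, continuous-time non-progressive propagation can be simulated exactly in time nearly linear in the size of the network plus the number of state changes. As a result, influence maximization pays for the edges once, whatever the horizon and the budget. Under the OMv conjecture, the pairwise rules that allow such a simulator on every network are exactly the rectangular ones.

Our lower bounds are conditional and concern simulation, so they do not rule out equally fast seed selection on general directed networks. It also remains open whether the term $k(n+DT)$ in Theorem 2 can be reduced, and whether constant time per change is possible. We have not evaluated the algorithm experimentally.

## Appendix

**Proof of Lemma 1.** It suffices to treat one class and then sum over classes. Fix any finite part of the execution.

*Splits following one rebuild.* Attribute each split to the most recent rebuild that involved its piece's edges. That rebuild took place at the same level.

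Suppose a split of $P$ moves $a$ edges. Every minority end lies on a moved edge or a discordant edge, so $\mu(P)\le2a+2b(P)$. Since $b(P)<\phi\mu(P)\le\mu(P)/4$, we get $\mu(P)\le4a$.

The piece has $2|P|$ ends, and a minority label is carried by at most $|P|$ of them. So every moved edge enters a piece with at most $|P|/2$ edges. Pieces never grow between rebuilds, and they have at most $2^{L-1}$ edges. Each edge of a rebuild therefore moves fewer than $L$ times in the splits attributed to that rebuild.

Consequently, the splits attributed to a rebuild of size $M$ satisfy

$$\sum\mu(P)\le4LM,\qquad\sum b(P)\le4\phi LM=\frac M{4L}.\tag{3}$$

*Total size of the rebuilds.* Let $S_j$ be the total size of the rebuilds at levels $j$ and above, with $S_L=0$. Fix $j$. Call an edge *low* if it is waiting to be placed or lies at a level below $j$.

The number of low edges starts at zero. It increases only when an edge is supplied, or is ejected from a piece at level $j$ or above. By (3), its total increase is at most $I+S_j/(4L)$.

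A rebuild of size $M$ at level $j$ decreases the number of low edges by $|X|+m_0+\dots+m_{j-1}$. For $j\ge1$, the minimality of $j$ shows that this exceeds $2^{j-1}\ge M/2$. For $j=0$, it equals $|X|=M=1$. The number of low edges is never negative, so

$$\frac{S_j-S_{j+1}}2\le I+\frac{S_j}{4L},\qquad\text{that is,}\qquad S_j\le\frac{S_{j+1}+2I}{1-1/(2L)}.$$

Since $(1-1/(2L))^L\ge1/2$, iterating from $j=L-1$ down to $0$ gives

$$S_0\le2I\sum_{i=1}^L\Big(1-\frac1{2L}\Big)^{-i}\le4LI.$$

By (3), the values of $\mu(P)$ at all splits sum to at most $4LS_0\le16L^2I$. ∎
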